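\documentclass{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\T}{\mathscr{T}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1.} \textit{#2}}

\title{Polylogarithmically many snapshots suffice for convolutional reduced order models of\\ $L^1$-continuous subanalytic solution maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
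Convolutional autoencoders are used in reduced order modeling largely because they can follow moving fronts and shocks. However, the known guarantees of exponential convergence in the number of random snapshots assume a holomorphic parameter-to-solution map, which excludes such problems. We replace holomorphy with two hypotheses: the solution is a bounded subanalytic function of the parameters and the space variables, and it depends continuously on the parameters in $L^1$. Shocks may form and collide at unknown locations, in any space dimension. We construct a single regularized loss whose near-minimizers reach $L^1$ error $\varepsilon$ from $\operatorname{polylog}(1/\varepsilon)$ sufficiently accurate i.i.d.\ snapshots. The convolutional decoder is fully trained and has polylogarithmic size, and the latent dimension can equal the number $p$ of parameters. If the solution is the pointwise minimizer of an analytic function, as for scalar conservation laws on the line with analytic data and uniformly convex analytic flux, then $N$ such snapshots give the error $\exp(-cN^{1/p})$. The exponent $1/p$ cannot be improved, even for holomorphic maps. The constants depend on the solution map, and we make no claim on the cost of building or minimizing the loss.
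\end{abstract}

\section{Introduction}

A Reduced Order Model (ROM) approximates the solution map $\mu\mapsto u_\mu$ of a parametrized Partial Differential Equation (PDE) from a few computed solutions, called snapshots. Each snapshot costs a full simulation, so their number is a basic measure of efficiency. When the solution has a front whose position depends on $\mu$, linear subspaces approximate it slowly. This obstruction is known as the Kolmogorov barrier; see \cite{HPU} for a recent review. It is a main motivation for Deep Learning-based ROMs (DL-ROMs) built on convolutional autoencoders \cite{FDM,LC}.

Franco and Brugiapaglia \cite{FB} analyzed the training of these models in the framework of practical existence theorems \cite{AD,ABDM}. Such a theorem specifies an architecture, a sampling rule and a regularized loss, and bounds the error of every minimizer. In one space dimension, they proved that the sampling error decays like $\exp(-cN^{1/(2p)})$, up to logarithmic factors in $N$, for $N$ snapshots and $p$ parameters. Their result, like related work on operator learning \cite{ADM}, requires a holomorphic solution map. For fixed $p$, linear subspaces then converge exponentially, and indeed their decoder is a hard-coded Fourier synthesis. It remained unclear whether so few snapshots can suffice when a nonlinear decoder is actually needed.

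Without holomorphy, the available guarantees are much weaker. The generalization bounds for autoencoders \cite{LDLL}, for parametric conservation laws \cite{DRM} and for classification with tame decision sets \cite{KP} decay algebraically in $N$. Entropy solutions have compact neural representations \cite{RW}, and experiments suggest that few snapshots determine such representations \cite{DRY}, but the representation theorems do not bound that number. The closest result we know is due to Welper \cite[Proposition~3.1]{W}. He obtains the rate $\exp(-c\sqrt N)$ for one parameter and one change in the shock topology, using snapshots graded towards that change and given transformations that align the shocks.

\subsection{Main contributions}

We consider solutions $u(\mu,x)$ that are bounded, subanalytic, and continuous in $\mu$ with values in $L^1$. Roughly speaking, subanalytic functions are those obtained from analytic ones by finitely many case distinctions, inversions and minimizations. We assume nothing about the number, position or type of the singularities.

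Let $h$ be the grid size and $\eta$ the $L^1$ error of the snapshots, and put $\delta=e^{-N^{1/p}}+h+\eta$. Theorem~\ref{thm:main} shows that, with high probability, every near-minimizer $\hat\Phi$ of a suitable loss satisfies
\[
\E_\mu\|u_\mu-\hat\Phi(\mu)\|_{L^1}\le C\exp\big(-c(\log 1/\delta)^{1/a}\big).
\]
Here $a$ depends only on the dimensions, while $C$ and $c$ depend on $u$. The loss depends on $u$ only through the snapshots. If $u$ is the pointwise minimizer of an unknown analytic function, the bound improves to $C\delta^c$. This case covers gradients of solutions to uniformly convex Hamilton--Jacobi equations with analytic data, in every dimension and with no genericity condition (Corollary~\ref{cor:HJ}). For these problems, the number of snapshots has the order that is already necessary for holomorphic maps (Proposition~\ref{prop:lower}).

To our knowledge, these are the first superalgebraic bounds in the number of random snapshots for solution maps with forming and colliding shocks. Our class does not contain that of \cite{FB}, where Sobolev regularity in $x$ is enough and the error is uniform in $x$.

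The proof has two parts. First, we show that the moments of the graph of $u$ can be estimated at the rate $\exp(-cN^{1/p})$. This follows from a quadrature theorem of independent interest: one rule integrates every continuous subanalytic function at that rate from i.i.d.\ samples (Theorem~\ref{thm:quad}). Second, we show that any measurable function with nearly the same moments as $u$ is close to $u$ in $L^1$. Matching moments therefore controls the error of a network of any size.

Recovery from graph moments was studied by Marx et al.\ \cite{MPWHL}, who proved algebraic rates, and the representation of discontinuous functions as minimizers was developed in \cite{HKL}. See also \cite{BSY} for algebraic reconstruction from moments. Other borrowed techniques are credited where they are used.

\subsection{Outline}
Section~\ref{sec:prelim} introduces the regularity assumption, the networks and the moments. Section~\ref{sec:main} states the results and an application, and Section~\ref{sec:proof} gives the proof in eight steps. Section~\ref{sec:concl} discusses the limitations. Three auxiliary lemmas and the lower bound are proved in the appendices.

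\section{Preliminaries and notation}\label{sec:prelim}

Let $\Theta=[-1,1]^p$, $\Omega=[0,1]^d$ and $Z=\Theta\times\Omega$, with points $z=(\mu,x)$. The uniform probability measure on any cube $[-1,1]^k$ is denoted by $\varrho$. We write $|\cdot|$ for Euclidean norms and for Lebesgue measure. For $f:Z\to\R^n$ we set $f_\mu=f(\mu,\cdot)$ and
\[
\|f\|_1=\E_{\mu\sim\varrho}\|f_\mu\|_{L^1(\Omega)}.
\]
The positive constants $C,c,\theta$ may change from line to line.

Cubes are closed and parallel to the axes. The \emph{tripled polydisc} of a cube of side $2s$ is the open complex polydisc of radius $3s$ with the same center. We use two classical estimates. If a map is holomorphic and bounded by $M$ on the tripled polydisc, then its Taylor polynomial of degree less than $r$ has error at most $2M3^{-r}$ on the cube. If a polynomial of degree at most $r$, $r\ge1$, is bounded by $1$ on a fixed box, then the absolute values of its coefficients sum to at most $C^r$.

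\subsection{Subanalytic regularity assumption}

We call a set \emph{subanalytic} if it is definable in the structure $\R_{\rm an}$. This means that it can be described by a first-order formula involving real constants, polynomial inequalities, and functions analytic near a compact box and restricted to that box. A function is subanalytic if its graph is. A function is \emph{constructible} if it is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions.

\begin{definition}{\bf(Admissible and variational maps)}
A map $u:Z\to[-1,1]^n$ is \emph{admissible} if it is subanalytic and $\mu\mapsto u_\mu$ is continuous from $\Theta$ to $L^1(\Omega)$. An admissible map is \emph{variational} if there is a function $E$, analytic near $Z\times[-1,1]^n$, such that $u(z)$ is the only minimizer of $E(z,\cdot)$ on $[-1,1]^n$ for almost every $z$.
\end{definition}

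Analytic maps are variational, with $E=|y-u(z)|^2$. So is the front $\operatorname{sign}(\mu_1-x_1)$, with $E=y(x_1-\mu_1)$. We rely on the following known facts.

\begin{itemize}
\item[(F1)] \cite{vdDM} The members of a subanalytic family of sets have a bounded number of connected components. The boundary of a subanalytic subset of $\R^k$ has dimension less than $k$. A subanalytic function on a box is analytic outside a closed null set. In one variable, it has a convergent Puiseux expansion on each side of every point, and it is piecewise monotone, with a number of pieces that is bounded in families.

\item[(F2)] A compact subanalytic set of dimension at most $k$ is a finite union of sets $\pi([-1,1]^k)$, with each $\pi$ holomorphic and bounded on the tripled polydisc. This is the uniformization theorem \cite[Theorem~0.1]{BM}, followed by a finite choice of charts.

\item[(F3)] \cite{CLR,CM} If $f(\mu,x)$ is constructible and integrable in $x$ for every $\mu$, then $\int f(\mu,x)\,dx$ is constructible.

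\item[(F4)] \cite[Chapters~7 and~14]{BPR} Fix the number of variables, and let a set be defined by an existential formula in $s$ polynomials of degree at most $r$, with $s,r\ge2$. Then it is determined by the signs of at most $(sr)^a$ polynomials of degree at most $(sr)^a$, which realize at most $(sr)^a$ sign vectors. The exponent $a$ depends only on the number of variables.

\item[(F5)] \cite{BG} If $P$ is a real polynomial of degree at most $r$, with $\max_B|P|=1$ on a box $B\subset\R^k$, then $|\{\zeta\in B:|P(\zeta)|\le t\}|\le4k|B|\,t^{1/r}$.

\item[(F6)] \cite{BEHW} Fix a cube $A\subset\Theta$ and $\alpha>0$. There is $c>0$ such that, for $N$ i.i.d.\ samples from $\varrho$, the following holds with probability at least $1-2e^{-cN}$. Every set $\{\mu\in A:P(\mu)>0\}$ of measure at least $\alpha$, with $P$ a polynomial of degree less than $\lfloor cN^{1/p}\rfloor$, contains a sample. This is the $\varepsilon$-net theorem for a class of VC dimension at most $c^pN$.
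\end{itemize}

\subsection{Background on neural networks}

Let $h=2^{-K}$ with $K\ge1$, and divide $\Omega$ into cells of side $h$, indexed by $j\in\{0,\dots,2^K-1\}^d$. Let $V_h$ be the set of cellwise constant functions with values in $[-1,1]^n$, viewed as images with $n$ channels. With $\sigma(t)=\max\{t,0\}$, we use two kinds of layers:
\[
(LX)(j)=\sigma(WX(j)+b),\qquad (LX)(2j+e)=\sigma(W_eX(j)+b),\quad e\in\{0,1\}^d.
\]
The first is a \emph{pointwise layer}, that is, a convolution of kernel size one. The second is an \emph{upsampling layer}, that is, a transposed convolution of kernel size two and stride two.

\begin{definition}{\bf(Convolutional decoder)}
A decoder $\Psi:\R^m\to V_h$ of width $\omega$ and depth $\ell$ reads its input as a single pixel with $m$ channels. It applies one pointwise layer, $K$ upsampling layers and $\ell$ further pointwise layers, all with $\omega$ output channels. It ends with a pointwise affine map and clipping to $[-1,1]^n$.
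\end{definition}

Such a decoder has $O(\omega^2(K+\ell)+m\omega)$ parameters, all of which are trained. A DL-ROM consists of a decoder $\Psi$, an encoder $\Psi':V_h\to\R^m$ and a reduced network $\phi:\Theta\to\R^m$. Its prediction is $\Phi=\Psi\circ\phi$, which we also regard as a function on $Z$.

\subsection{Graph moments}

Let $\V$ be the real Hilbert space of square-summable sequences indexed by $\nu\in\mathbb N_0^{p+d+n}$. For $\zeta\in Z\times[-1,1]^n$ and measurable $f:Z\to[-1,1]^n$, define
\[
\kappa(\zeta)=\big((\zeta/2)^\nu\big)_\nu\in\V,\qquad
\M(f)=\E_{\mu\sim\varrho}\int_\Omega\kappa(\mu,x,f(\mu,x))\,dx.
\]
The map $\kappa$ is Lipschitz, with a constant $\Lambda$ that depends only on the dimensions. A polynomial $E$ of degree at most $r$ can be written as $\langle\kappa,\varphi\rangle$ with $\|\varphi\|\le C^r\max|E|$. Hence
\begin{equation}\label{eq:poly}
\Big|\int_Z\big(E(z,f(z))-E(z,u(z))\big)\,dz\Big|\le C^r\max|E|\;\|\M(f)-\M(u)\|.
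\end{equation}

\section{Main result}\label{sec:main}

The data consist of parameters $\mu_1,\dots,\mu_N$, snapshots $v_1,\dots,v_N\in V_h$, and a tolerance $\eta>0$ such that
\begin{equation}\label{eq:noise}
\|v_i-u_{\mu_i}\|_{L^1(\Omega)}\le\eta,\qquad i=1,\dots,N.
\end{equation}
The errors are otherwise arbitrary. Given a vector $\widehat\M\in\V$ computed from the data, we train the three networks together with the loss
\begin{equation}\label{eq:loss}
\begin{split}
\mathcal L(\phi,\Psi,\Psi')={}&\frac1N\sum_{i=1}^N\Big(\|\Psi(\phi(\mu_i))-v_i\|_{L^2}^2+\|\Psi(\Psi'(v_i))-v_i\|_{L^2}^2+|\phi(\mu_i)-\Psi'(v_i)|^2\Big)\\
&+\|\M(\Psi\circ\phi)-\widehat\M\|.
\end{split}
\end{equation}
The first line contains the usual terms of DL-ROM training. The regularizer in the second line has the form of a maximum mean discrepancy \cite{GBRSS}, and it requires no further PDE solves.

\begin{theorem}\label{thm:main}
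Let $p,d,n\ge1$. There are a constant $a=a(p,d)\ge1$ and a measurable rule producing $\widehat\M$ from the data, such that every admissible $u$ has constants $C,c>0$ with the following property.

Let $\mu_1,\dots,\mu_N$ be i.i.d.\ samples from $\varrho$. With probability at least $1-Ce^{-cN}$, the statement below holds for all $h$, $\eta$ and all snapshots satisfying \eqref{eq:noise}, provided that
\[
\delta:=e^{-N^{1/p}}+h+\eta\le1.
\]
Fix a latent dimension $m\ge p$, and let
\begin{itemize}
\item[a)] $\phi$ range over any class of ReLU networks containing the linear maps;
\item[b)] $\Psi$ range over all decoders of given width and depth $\omega,\ell\ge C\log^a(1/h)$;
\item[c)] $\Psi'$ range over any class of ReLU networks containing those with one hidden layer of width $N$.
\end{itemize}
Then, for every triple with $\mathcal L(\hat\phi,\hat\Psi,\hat\Psi')\le\inf\mathcal L+\delta$, the model $\hat\Phi=\hat\Psi\circ\hat\phi$ satisfies
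\begin{align}
\|\M(\hat\Phi)-\M(u)\|&\le C\delta^c,\label{eq:weak}\\
\|\hat\Phi-u\|_1&\le C\exp\big(-c(\log1/\delta)^{1/a}\big).\label{eq:general}
\end{align}
If $u$ is variational, then also
\begin{equation}\label{eq:sharp}
\|\hat\Phi-u\|_1\le C\delta^c.
\end{equation}
\end{theorem}

Thus $O(\log^{ap}(1/\varepsilon))$ snapshots give the error $\varepsilon$, provided that $h+\eta\le\exp(-C\log^a(1/\varepsilon))$. For a variational map, $O(\log^p(1/\varepsilon))$ snapshots and $h+\eta\le\varepsilon^C$ suffice. With $h$ of this order, the decoder needs only $\operatorname{polylog}(1/\varepsilon)$ parameters. There is no upper limit on the size of the networks. Averaging $\hat\Phi$ over small parameter cubes gives bounds of the same form that are uniform in $\mu$, by Lemma~\ref{lem:thin}(b).

The vector $\widehat\M$ is provided by a nonlinear quadrature rule. Let $\T_k$ be the set of continuous maps $F:[-1,1]^k\to\V$ such that $\langle F,\varphi\rangle$ is constructible for every $\varphi\in\V$.

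\begin{theorem}\label{thm:quad}
There is a measurable rule $\mathcal Q$, depending only on $p$, with the following property. For every H\"older continuous $F\in\T_p$ there are $C,c>0$ such that, with probability at least $1-Ce^{-cN}$ over i.i.d.\ samples $\mu_i\sim\varrho$,
\[
\Big\|\mathcal Q\big(\eta,(\mu_i,Y_i)_{i=1}^N\big)-\int F\,d\varrho\Big\|\le C\big(e^{-cN^{1/p}}+\eta^c\big)
\]
for all $0<\eta\le c$ and all $Y_i$ with $\|Y_i-F(\mu_i)\|\le\eta$.
\end{theorem}

This applies in particular to every continuous subanalytic function on $\Theta$, since such functions are H\"older continuous. The next result shows that the exponent $1/p$ in \eqref{eq:sharp} is optimal, even when the constants may depend on $u$.

\begin{proposition}\label{prop:lower}
There is a constant $C_p$ with the following property. For every sequence of measurable estimators $\hat u_N$ based on $N$ exact i.i.d.\ snapshots, there is an analytic $u:Z\to[-1,1]$ such that, almost surely, $\|\hat u_N-u\|_1\ge\exp(-C_pN^{1/p})$ for all large $N$.
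\end{proposition}

Two examples explain the form of Theorem~\ref{thm:main}. Continuity in $L^1$ is needed, because random snapshots locate the threshold of $\mathbf 1_{\{\mu_1>b\}}$ only to within order $1/N$. The constants must depend on $u$, because the sample is likely to miss a bump $(b^2-|\mu-\mu^*|^2)_+$ whose radius $b$ is a small multiple of $N^{-1/p}$.

\subsection{Application to Hamilton--Jacobi equations and conservation laws}

Let $U$ be the viscosity solution of
\[
\partial_tU+H(\mu,\nabla_xU)=0\quad\text{in }(0,\infty)\times\R^d,\qquad U|_{t=0}=U_0(\mu,\cdot).
\]
Assume that $H$ is analytic near $\Theta\times\R^d$ and uniformly convex in its second argument. Assume that $U_0$ is continuous, and $1$-Lipschitz in $x$. Let $u_\mu$ be the restriction to $\Omega$ of $\nabla_xU$ at $t=1$. A positive final time can be included among the parameters by rescaling $H$. For $d=1$, $u$ is the entropy solution of $\partial_tu+\partial_xH(\mu,u)=0$.

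\begin{corollary}\label{cor:HJ}
If $U_0$ is subanalytic on compact boxes, then $u$ is admissible and \eqref{eq:general} applies. If $U_0$ is analytic, then $u$ is variational and \eqref{eq:sharp} applies.
\end{corollary}

\begin{proof}
Let $H^*$ be the Legendre transform of $H(\mu,\cdot)$. By the Hopf--Lax formula \cite[Sections~3.3 and~10.3]{Evans}, the value of $U$ at $t=1$ is the minimum of $U_0(\mu,\xi)+H^*(\mu,x-\xi)$ over $\xi$. The bijective substitution $\xi=x-\nabla H(\mu,y)$ turns this expression into
\[
E(z,y)=U_0\big(\mu,x-\nabla H(\mu,y)\big)+y\cdot\nabla H(\mu,y)-H(\mu,y).
\]
Since $y=\nabla H^*(\mu,x-\xi)$ and $U_0$ is $1$-Lipschitz, every minimizer satisfies $|y|\le1$. Wherever $U$ is differentiable in $x$, every minimizer equals $\nabla_xU$. For each $\mu$, the minimizer is therefore unique for almost every $x$.

Represent $u(z)$ by the lexicographically least minimizer, which is a subanalytic function of $z$. It is continuous at each $z$ where the minimizer is unique, so dominated convergence gives continuity in $L^1$. If $U_0$ is analytic, then so is $E$.
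\end{proof}

For $d=1$, monotone finite volume schemes give $\eta=O(h^{1/2})$ \cite{Kuz}. With analytic data, $\lceil\log^p(1/h)\rceil$ runs of such a scheme thus yield a ROM with error $O(h^c)$, however many shocks form and merge.

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:quad}}\label{sec:proof}

Steps 1--4 prove Theorem~\ref{thm:quad}. Local polynomial fitting determines $F$ very accurately away from its singularities. The difficulty is to integrate over the small region that remains, and the following notion addresses it.

\begin{definition}{\bf(Rigid class)}
Let $0<\alpha<1$. A set $\K$ of continuous maps $[-1,1]^k\to\V$ is \emph{$\alpha$-rigid} if, for all $F,\tilde F\in\K$ and $0<\epsilon<\alpha$,
\[
\varrho\{\|F-\tilde F\|>\epsilon\}<\alpha\quad\Longrightarrow\quad\Big\|\int(F-\tilde F)\,d\varrho\Big\|\le\epsilon^\alpha.
\]
It is \emph{rigid} if it is $\alpha$-rigid for some $\alpha$.
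\end{definition}

A bound $C\epsilon^\theta$ on the right implies rigidity, after decreasing $\alpha$. The uniform closure of an $\alpha$-rigid set is $\alpha$-rigid: apply the definition to approximating maps with $\epsilon'>\epsilon$, and let $\epsilon'\downarrow\epsilon$. Below, holomorphic maps take values in the complexification of $\V$.

\step{1}{Every $F\in\T_k$ has the following properties.}
\begin{itemize}\itshape
\item[i)] For each $\alpha>0$ there are finitely many cubes in $[-1,1]^k$, with rational vertices and with union of measure greater than $1-\alpha$, such that $F$ has a bounded holomorphic extension from each cube to its tripled polydisc.
\item[ii)] If $k=1$ and $\tau\in[-1,1]$, then on each side of $\tau$ within $[-1,1]$, for small $s>0$,
\begin{equation}\label{eq:puiseux}
F(\tau\pm s)=\sum_{l=0}^LG_l^\pm(s^{1/q})(\log s)^l.
\end{equation}
Here $q\ge1$ is an integer, the maps $G_l^\pm$ are holomorphic near $0$, and $G_l^\pm(0)=0$ for $l\ge1$.
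\end{itemize}

\begin{proof}
Consider first a scalar component $\langle F,\varphi\rangle$. Then (i) follows from (F1). The Puiseux expansions in (F1) also give \eqref{eq:puiseux} with meromorphic $G_l^\pm$. Since $F$ is bounded, inspection of the dominant term excludes poles and gives $G_l^\pm(0)=0$ for $l\ge1$. The same inspection shows that the expansion is unique for given $q$.

To make the choices independent of $\varphi$, fix discrete data. In (i), these are the cubes and an integer bound for the extensions. In (ii), they are $q$, $L$, a rational radius, and an integer bound for the $G_l^\pm$ on the disc of that radius. The set of $\varphi$ for which the scalar statement holds with these data is convex and symmetric, and it is closed by Montel's theorem. Countably many such sets cover $\V$, so by Baire's theorem one of them contains a ball about $0$. By uniqueness, the extensions and the coefficients $G_l^\pm$ depend linearly on $\varphi$. They therefore define bounded, weakly holomorphic vector-valued maps, and such maps are holomorphic.
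\end{proof}

\step{2}{The set $\T_1$ is a countable union of rigid classes.}

\begin{proof}
We attach to each $F\in\T_1$ a label from a countable set, and show that the maps with a given label form a rigid class.

By \eqref{eq:puiseux} and compactness, $F$ is analytic outside a finite set. Let $-1=\tau_0<\dots<\tau_J=1$ be the endpoints and the interior points where $F$ is not analytic. Near an interior point $\tau=\tau_j$, the two expansions \eqref{eq:puiseux} define multivalued holomorphic maps $F_+$ and $F_-$ on a punctured disc. We base both on the right of $\tau$, by continuing $F_-$ through the upper half plane. Let $T$ denote continuation along one positive turn. Then $(T^q-1)^{L+1}F_\pm=0$, and every branch tends to $F(\tau)$ at $\tau$ in each sector.

\emph{A function that locates $\tau$.} Some coordinate $f$ of $F$ is not analytic at $\tau$. Otherwise, by uniqueness, the two expansions of $F$ would reduce to a single power series. Define a nonzero function $\psi$ as follows.
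\begin{itemize}
\item If $T$ fixes both $f_+$ and $f_-$, let $\psi=f_+-f_-$.
\item Otherwise, choose a branch $f_\pm$ that is not fixed by $T$. Let $\Pi$ be the minimal monic polynomial with $\Pi(T)f_\pm=0$; it divides $(X^q-1)^{L+1}$. Choose a root $\lambda$ of $\Pi$, different from $1$ if possible. Write $\Pi=(X-\lambda)\Pi_1$ and let $\psi=\Pi_1(T)f_\pm$.
\end{itemize}
Then $T\psi=\lambda\psi$, with $\lambda=1$ in the first case. If $\lambda=1$, then $\psi$ tends to zero at $\tau$. In the first case this follows from the continuity of $F$, and in the second from the fact that $X-1$ divides $\Pi_1$. Since $\lambda^q=1$ and $\psi$ is bounded in sectors, in all cases
\begin{equation}\label{eq:witness}
\psi(t)=(t-\tau)^\beta g(t),\qquad \beta\in\mathbb Q\setminus\{0\},\quad g\text{ holomorphic near }\tau,\quad g(\tau)\ne0.
\end{equation}

\emph{The label.} The label records $J$ and common values of $q$ and $L$. For each interior $\tau_j$, it records the coordinate $f$, the choices made in defining $\psi$, and $\beta$. It also records an integer $M$ and rational numbers $\rho,\rho'>0$ and $b_0,\dots,b_J$ such that:
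\begin{itemize}
\item the points $\tau_j$ are more than $10\rho$ apart, and $|\tau_j-b_j|<\rho/10$;
\item \eqref{eq:puiseux} holds at each $\tau_j$ for $s<4\rho$, with $G_l^\pm$ holomorphic and bounded by $M$ on $|w|<(4\rho)^{1/q}$;
\item each $g$ in \eqref{eq:witness} satisfies $|g|\ge1/M$ on $|t-\tau_j|<4\rho$;
\item $F$ extends holomorphically, with bound $M$, to the complex $\rho'$-neighborhood of each interval $I_j=[b_j+\rho,b_{j+1}-\rho]$.
\end{itemize}
Such data exist for every $F$, and there are countably many labels.

\emph{Rigidity.} Let $F$ and $\tilde F$ have the same label, and suppose that $\|F-\tilde F\|\le\epsilon$ outside a set of measure less than $\alpha$. All constants below depend only on the label. If $\alpha$ is small, Lemma~\ref{lem:prop} gives
\begin{equation}\label{eq:middle}
\|F-\tilde F\|\le C\epsilon^\theta\quad\text{on every }I_j.
\end{equation}
Fix $j$ and drop it from the notation. Both $F_\pm$ and $\tilde F_\pm$ are multivalued maps on the annulus $\rho<|t-b|<3\rho$, and they are bounded over any fixed number of turns. We apply Lemma~\ref{lem:prop} in the variable $\log(t-b)$, starting from the real segment on the appropriate side. Over any fixed number of turns, this gives
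\begin{equation}\label{eq:annulus}
\|F_\pm-\tilde F_\pm\|\le C\epsilon^\theta\quad\text{for }\tfrac32\rho\le|t-b|\le\tfrac52\rho.
\end{equation}

Suppose that $\tau$ is an interior point. One turn around the annulus is one turn around both $\tau$ and $\tilde\tau$. Hence $\psi$ and $\tilde\psi$ are given by the same linear combination of branches. By \eqref{eq:annulus} and Cauchy's estimate, they and their derivatives differ by at most $C\epsilon^\theta$ on the circle $|t-b|=2\rho$, where both are bounded away from zero. As in contour methods for root finding \cite{DL}, \eqref{eq:witness} yields
\[
\tau=\frac1{2\pi i\beta}\oint_{|t-b|=2\rho}t\,\frac{\psi'(t)}{\psi(t)}\,dt,
\]
and likewise for $\tilde\tau$. Therefore $|\tau-\tilde\tau|\le C\epsilon^\theta$. At the endpoints we have $\tau=\tilde\tau$.

Together with \eqref{eq:annulus} and Cauchy's estimate, this gives $\|F_\pm(\tau\pm s)-\tilde F_\pm(\tilde\tau\pm s)\|\le C\epsilon^\theta$ as $s$ makes $q(L+1)$ turns of the circle $|s|=2\rho$. Thus, for each $w$ with $|w|=(2\rho)^{1/q}$, the polynomial
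\[
X\mapsto\sum_{l=0}^L(G_l^\pm-\tilde G_l^\pm)(w)X^l
\]
has norm at most $C\epsilon^\theta$ at $L+1$ bounded points with spacing $2\pi iq$. Its coefficients obey a bound of the same form, which extends to the disc by the maximum principle. Since powers of $\log s$ are integrable,
\[
\int_0^{2\rho}\|F(\tau\pm s)-\tilde F(\tilde\tau\pm s)\|\,ds\le C\epsilon^\theta.
\]
It remains to compare the integral of $F$ over $[\tau_j+2\rho,\tau_{j+1}-2\rho]$ with that of $\tilde F$ over the corresponding interval. Both intervals lie in $I_j$, and their endpoints differ by at most $C\epsilon^\theta$. So \eqref{eq:middle} completes the proof.
\end{proof}

\step{3}{For every $k$, the set $\T_k$ is a countable union of rigid classes.}

\begin{proof}
We use induction on $k$. Cover $\T_1$ by closed $\alpha_j$-rigid classes $\K_j$, and cover $\T_{k-1}$ by countably many rigid classes. For $F\in\T_k$, write $\mu=(t,\mu')$. By (F3), the marginal $F^\flat(\mu')=\int F(t,\mu')\,d\varrho(t)$ belongs to $\T_{k-1}$. Choose a class $\K'$ containing it, and let $\alpha'$ be the rigidity constant of $\K'$.

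Let $j_F(\mu')$ be the least $j$ with $F(\cdot,\mu')\in\K_j$. This function is Borel, because the classes $\K_j$ are closed. Hence it agrees, outside a set of measure less than $\alpha'/4$, with a function $j_*$ that is constant on the cells of a finite dyadic partition. We label $F$ by the pair $(\K',j_*)$. There are countably many such labels.

Let $F$ and $\tilde F$ have the same label, and let $\alpha_0$ be the least $\alpha_j$ among the values $j$ of $j_*$. Suppose that $\varrho\{\|F-\tilde F\|>\epsilon\}<\alpha_0\alpha'/4$. By Markov's inequality, the following holds for all $\mu'$ outside a set of measure less than $3\alpha'/4$. The maps $F(\cdot,\mu')$ and $\tilde F(\cdot,\mu')$ both lie in $\K_{j_*(\mu')}$, and they differ by more than $\epsilon$ only on a set of measure less than $\alpha_0$.

For these $\mu'$, and for $\epsilon<\alpha_0$, we obtain $\|F^\flat(\mu')-\tilde F^\flat(\mu')\|\le\epsilon^{\alpha_0}$. If also $\epsilon^{\alpha_0}<\alpha'$, the rigidity of $\K'$ gives $\|\int(F-\tilde F)\,d\varrho\|\le\epsilon^{\alpha_0\alpha'}$.
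\end{proof}

\step{4}{Theorem~\ref{thm:quad} holds.}

\begin{proof}
Cover $\T_p$ by countably many closed rigid classes. Choose one of them, with constant $\alpha$. Choose also an integer $M$ and finitely many rational cubes whose union has measure greater than $1-\alpha/2$. Consider the members of the class that extend holomorphically, with bound $M$, to the tripled polydiscs of these cubes, and that satisfy
\[
\|F(\mu)-F(\mu')\|\le M|\mu-\mu'|^{1/M}.
\]
They form a uniformly closed set, by Montel's theorem applied to each coordinate. Enumerate the nonempty sets obtained in this way as $\mathscr C_1,\mathscr C_2,\dots$, and fix a dense sequence in each. By Step 1, these sets cover the H\"older continuous maps in $\T_p$.

The rule selects the first class that fits the data, as in nonuniform learning \cite{BI}. More precisely, it finds the least $j$ such that some $\hat F\in\mathscr C_j$ satisfies $\max_i\|\hat F(\mu_i)-Y_i\|<2\eta$. It takes the first such $\hat F$ in the dense sequence and returns $\int\hat F\,d\varrho$. If no class fits, it returns $0$. This rule is measurable.

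Let $j_0$ be the least index with $F\in\mathscr C_{j_0}$. The earlier classes are closed and finite in number, so their uniform distance from $F$ is at least some $\gamma>0$. Their members share a modulus of continuity with $F$. Hence, with probability at least $1-Ce^{-cN}$, the sample is dense enough that each of these members differs from $F$ by at least $\gamma/2$ at some $\mu_i$. For $\eta<\gamma/6$, the rule therefore selects $\hat F\in\mathscr C_{j_0}$, and $\Delta=F-\hat F$ satisfies $\|\Delta(\mu_i)\|\le3\eta$ for all $i$.

Let $\alpha$, $M$ and $A_1,\dots,A_s$ be the constants and cubes that define $\mathscr C_{j_0}$. On $A_l$, the map $\Delta$ is within $4M3^{-r}$ of a $\V$-valued polynomial $P_l$ of degree less than $r$. The set
\[
\big\{\mu\in A_l:\|P_l(\mu)\|^2>(3\eta+4M3^{-r})^2\big\}
\]
contains no sample, and it is defined by a real polynomial of degree less than $2r$. Take $r=\lfloor cN^{1/p}\rfloor$ with $c$ small. By (F6), with probability at least $1-Ce^{-cN}$, each of these sets has measure less than $\alpha/(2s)$.

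Thus $\|\Delta\|\le\epsilon:=3\eta+8M3^{-r}$ outside a set of measure less than $\alpha$. For small $\eta$ and large $N$, rigidity gives $\|\int\Delta\,d\varrho\|\le\epsilon^\alpha$. Small values of $N$ are covered by increasing $C$. Both events depend only on $F$ and the points $\mu_i$.
\end{proof}

In Steps 5 and 7, $\poly(r)$ denotes a quantity bounded by $Cr^a$, where $C$ depends on $u$ and $a$ depends only on $p+d$.

\step{5}{If $u$ is subanalytic, $f:Z\to[-1,1]^n$ is measurable, and $\|\M(f)-\M(u)\|\le\epsilon\le1$, then $\|f-u\|_1\le C\exp(-c(\log1/\epsilon)^{1/a})$.}

\begin{proof}
We treat one component at a time, so let $n=1$. Put $k=p+d+1$ and $B=Z\times[-1,1]$. Let $S$ be the closure of the subgraph $\{(z,y)\in B:y\le u(z)\}$, and let $\Sigma$ be the boundary of $S$ in $\R^k$. By (F1), $S$ differs from the subgraph by a null set, and $\dim\Sigma\le k-1$. Let $\chi=1$ on $S$ and $\chi=-1$ on $B\setminus S$.

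For each large integer $r$, we construct a polynomial $R$ and a set $G\subset B$ such that
\begin{equation}\label{eq:cert}
\begin{gathered}
\deg R\le\poly(r),\qquad\max_B|R|\le e^{\poly(r)},\qquad|B\setminus G|\le Ce^{-r/k},\\
\chi R\ge1\ \text{on }G,\qquad\chi R\ge-e^{-r}\ \text{on }B.
\end{gathered}
\end{equation}

\emph{An approximate equation for $\Sigma$.} The set $\Sigma$ need not lie in an analytic hypersurface, so we use an auxiliary polynomial in the manner of Siegel and Bombieri--Pila \cite{BP}. By (F2), $\Sigma$ is the union of sets $\pi_l([-1,1]^{k-1})$, $l=1,\dots,J$. Put $D=Jr^{k-1}$. Requiring every $Q\circ\pi_l$ to vanish to order $rD$ at $0$ imposes at most $J(rD)^{k-1}=D^k$ linear conditions on $Q$. They have a solution of degree at most $D$ in each variable, with $\max_B|Q|=1$.

The functions $Q\circ\pi_l$ are bounded by $C^D$ on the tripled polydisc. Hence $|Q|\le2C^D3^{-rD}$ on $\Sigma$. Since $|\nabla Q|\le C^D$ on $B$, there is a constant $C_1\ge1$ such that
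\[
|Q(\zeta)|\le t:=(C_1e^{-r})^D\qquad\text{for }\zeta\in B\text{ with }\dist(\zeta,\Sigma)\le e^{-rD}.
\]
By (F5), the subset of $B$ where $|Q|\le2t$ has measure at most $Ce^{-r/k}$.

\emph{A weight.} Apply Lemma~\ref{lem:model} with $rD$ in place of $r$, and let $P_1,\dots,P_s$ and $\mathcal S$ be the resulting polynomials and sign vectors. Put $W=\prod_jP_j$. By (F5), there is $w\ge e^{-\poly(r)}$ such that $|W|\ge w$ outside a set of measure $Ce^{-r}$. Choose an integer $b\le\poly(r)$ with $4^bw^2\ge2$, and set
\[
G=\{\zeta\in B:|Q|\ge2t,\ |W|\ge w\},\qquad V=(Q/t)^{2b}W^2.
\]
Then $|B\setminus G|\le Ce^{-r/k}$, $0\le V\le e^{\poly(r)}$ on $B$, and $V\ge2$ on $G$. At points of $B$ where $V>1$, we have $|Q|>t$ and $|P_j|>t^b$ for all $j$. At these points, the signs of the $P_j$ determine $\chi$.

\emph{A polynomial with the correct sign.} We use Newman's product \cite{New}, following \cite{BRS}. Choose $I\le\poly(r)$ with $2^{-I}\le t^b$, and put
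\[
\mathcal N(x)=\prod_{i=0}^I(x+2^{-i})^{2s}.
\]
For $x\in[2^{-I},1]$, every ratio $|x-2^{-i}|/(x+2^{-i})$ is at most $1$, and one of them is at most $1/3$. Thus $0\le\mathcal N(-x)\le9^{-s}\mathcal N(x)$, while $\mathcal N(x)\ge e^{-\poly(r)}$. Define
\[
R_0=\sum_{\varsigma\in\mathcal S}\prod_j\mathcal N(\varsigma_jP_j)-\sum_{\varsigma\in\{\pm1\}^s\setminus\mathcal S}\prod_j\mathcal N(\varsigma_jP_j).
\]
Where $V>1$, the term of the true sign vector dominates: the others sum to at most $(1+9^{-s})^s-1\le1/2$ times that term. After multiplying $R_0$ by a positive constant, we have $\chi R_0\ge1$ where $V>1$, and $|R_0|\le e^{\poly(r)}$ on $B$.

Choose an integer $M\le\poly(r)$ with $2^{-M}\max_B|R_0|\le e^{-r}$, and let $R=(V/2)^MR_0$. Then $\chi R\ge1$ on $G$, $\chi R\ge0$ where $V>1$, and $|R|\le e^{-r}$ where $V\le1$. This proves \eqref{eq:cert}.

\emph{Conclusion.} Let $E(z,y)=\int_{-1}^yR(z,y')\,dy'$, and let $S_f$ be the subgraph of $f$ in $B$. Then
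\[
\int_Z\big(E(z,u)-E(z,f)\big)\,dz=\int_{S\triangle S_f}\chi R\ge|S\triangle S_f|-Ce^{-r/k}.
\]
Since $|S\triangle S_f|=\int_Z|u-f|$, inequality \eqref{eq:poly} gives $\|u-f\|_1\le Ce^{-r/k}+e^{Cr^a}\epsilon$. For small $\epsilon$, take $r=\lfloor(\log(1/\epsilon)/(2C))^{1/a}\rfloor$. For the other values of $\epsilon$, the claim is trivial.
\end{proof}

\step{6}{If $u$ is variational, the bound in Step 5 improves to $\|f-u\|_1\le C\epsilon^c$.}

\begin{proof}
Let $E$ be the analytic function that $u$ minimizes, and put $\bar E(z,y)=E(z,y)-\min E(z,\cdot)$. On $Z\times[-1,1]^n$, the function $E$ is within $Ce^{-cr}$ of a polynomial of degree $r$. Applying \eqref{eq:poly} with $r$ a small multiple of $\log(1/\epsilon)$ gives
\[
\int_Z\bar E(z,f(z))\,dz\le C\epsilon^\theta.
\]
For $0<t<1$, define the subanalytic functions
\[
g(z,t)=\min\Big\{1,\inf_{|y-u(z)|\ge t}\bar E(z,y)\Big\},\qquad \gamma(t)=\inf_A\,\sup_{z\in A}g(z,t),
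\]
where $y\in[-1,1]^n$ and $A$ runs over the cubes of side $t$ in $Z$. By uniqueness of the minimizer, $g(\cdot,t)>0$ almost everywhere. Every such $A$ contains a cell of one finite grid, so $\gamma(t)>0$. By (F1), there is an integer $b\ge1$ with $\gamma(t)\ge2t^b$ for small $t$.

The set $\{g(\cdot,t)<t^b\}$ therefore contains no cube of side $t$. By Lemma~\ref{lem:thin}(a), its measure is at most $Ct$. Outside this set, $|f-u|\le t+Ct^{-b}\bar E(z,f)$. Hence $\|f-u\|_1\le Ct+Ct^{-b}\epsilon^\theta$, and we take $t=\epsilon^{\theta/(b+1)}$.
\end{proof}

\step{7}{For any data satisfying \eqref{eq:noise}, the classes (a)--(c) contain a triple $(\phi_*,\Psi_*,\Psi'_*)$ for which the first line of \eqref{eq:loss} is at most $C(h^c+\eta)$, and $\|\Psi_*\circ\phi_*-u\|_1\le Ch^c$.}

\begin{proof}
\emph{A network on $Z$.} Consider one component of $u$, with $B$, $S$, $\Sigma$ and $\chi$ as in Step 5. Apply Lemma~\ref{lem:model} with $r=2K$. By (F2), the $e^{-r}$-neighborhood of $\Sigma$ has measure at most $Ce^{-r}$. By (F5), outside a further set of measure $Ce^{-r}$, all the $|P_j|$ are at least some $w\ge e^{-\poly(r)}$.

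ReLU networks of size $\poly(r)$ approximate each $P_j$ on $B$ to within $w/2$, by repeated use of the product network in \cite[Proposition~3]{Yar}. Scaling by $2/w$ and clipping gives the exact signs $\iota_j$ outside the exceptional sets. Membership of $\iota$ in $\mathcal S$ is computed by $\sum_{\varsigma\in\mathcal S}\sigma(\varsigma\cdot\iota-s+1)$. We obtain a network $\tilde\chi$ of size $\poly(r)$ that equals $\chi$ outside a set of measure $Ce^{-r}$.

Next, we recover $u$ by bisection. Fix $y_0\in[0,h]$ and let
\[
y_{i+1}=y_i+2^{-i-1}\tilde\chi(z,y_i),\qquad i=0,\dots,K-1.
\]
Suppose that $\tilde\chi(z,y)$ correctly decides whether $y\le u(z)$ for all $y\in(y_0+h\mathbb Z)\cap[-1,1]$. Then induction gives $|y_i-u(z)|\le2^{-i}+h$. Averaging over $y_0$ shows that, for some $y_0$, the other points $z$ have measure at most $Ch^{-1}e^{-r}\le Ch$. Clip $y_K$ and collect the components. This gives a ReLU network $g:Z\to[-1,1]^n$ of size $\poly(K)$, with $\|g-u\|_1\le Ch$.

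\emph{Passing to the grid.} For $x_0\in[0,h]^d$, let $\Phi_0(\mu)\in V_h$ take the value $g(\mu,hj+x_0)$ on cell $j$. By (F1), $u$ has uniformly bounded variation along lines parallel to the axes. Its $L^1$ modulus of continuity in $x$ at scale $h$ is therefore at most $Ch$. Averaging over $x_0$, we find a value for which $\|\Phi_0-u\|_1\le Ch$.

Put $t=h^{1/(2p)}$, and for $\xi\in\Theta$ let $\Phi_*(\mu)=\Phi_0((1-t)\mu+t\xi)$. By Lemma~\ref{lem:thin}(b), for every fixed $\mu$,
\[
\E_{\xi\sim\varrho}\|\Phi_*(\mu)-u_\mu\|_{L^1}\le Ct^{-p}h+Ct^c\le Ch^c.
\]
Hence we can choose $\xi$ so that
\begin{equation}\label{eq:comp}
\|\Phi_*-u\|_1+\frac1N\sum_i\|\Phi_*(\mu_i)-u_{\mu_i}\|_{L^1}\le Ch^c.
\end{equation}

\emph{The three networks.} Let $\phi_*(\mu)=(h\mu,0)\in\R^m$. The decoder generates coordinate channels, as in \cite{Coord}. Its first layer produces $p$ channels holding the entries of $\mu$ plus one, a constant channel equal to one, and $d$ channels $X$ equal to zero. Each upsampling layer copies the first $p+1$ channels and replaces $X$ with $2X+e$. All these values are nonnegative, and after $K$ layers $X(j)=j$. The remaining layers evaluate $g((1-t)\mu+t\xi,hj+x_0)$. Spare channels are set to zero and spare layers to the identity. This defines $\Psi_*$ with $\Psi_*\circ\phi_*=\Phi_*$.

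Group the indices $i$ according to the value of $v_i$. In each group, choose an index $i_*$ that minimizes $\|\Phi_*(\mu_i)-v_i\|_{L^2}$. Some linear functional separates the distinct snapshots. Piecewise linear interpolation along it gives an encoder with one hidden layer of width $N$ such that $\Psi'_*(v_i)=\phi_*(\mu_{i_*})$.

The average of the first term in \eqref{eq:loss} is at most $C(h^c+\eta)$, by \eqref{eq:comp}, \eqref{eq:noise} and boundedness. The second term is at most the first, and the third is at most $4ph^2$.
\end{proof}

\step{8}{Theorem~\ref{thm:main} holds.}

\begin{proof}
Define
\[
F(\mu)=\int_\Omega\kappa(\mu,x,u_\mu(x))\,dx,\qquad Y_i=\int_\Omega\kappa(\mu_i,x,v_i(x))\,dx,
\]
and let $\widehat\M=\mathcal Q(\Lambda\eta,(\mu_i,Y_i)_{i=1}^N)$. For $\varphi\in\V$, the function $\langle\kappa,\varphi\rangle$ is holomorphic on the polydisc of radius two. So $\langle F,\varphi\rangle$ is constructible by (F3), and $F$ is H\"older continuous by Lemma~\ref{lem:thin}(b). Moreover, $\|Y_i-F(\mu_i)\|\le\Lambda\eta$ and $\int F\,d\varrho=\M(u)$.

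We may assume that $\delta$ is small, since the left sides of \eqref{eq:weak}--\eqref{eq:sharp} are bounded. On the event of Theorem~\ref{thm:quad}, we have $\|\widehat\M-\M(u)\|\le C\delta^c$. Step 7 then gives $\inf\mathcal L\le C\delta^c$. Consequently, every triple in the statement satisfies $\|\M(\hat\Phi)-\widehat\M\|\le C\delta^c$, which proves \eqref{eq:weak}. Steps 5 and 6 turn \eqref{eq:weak} into \eqref{eq:general} and \eqref{eq:sharp}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Holomorphy is not needed to learn a solution map from polylogarithmically many random snapshots. Subanalyticity and continuity in $L^1$ suffice, and a small convolutional decoder can represent the result. For variational solutions, shocks do not change the optimal exponent $1/p$.

The theorem concerns information and model size, and it has several limitations. The guarantee comes from the regularizer, and we do not claim it for the unregularized loss. The vector $\widehat\M$ is defined by a search through countably many classes, for which we give no efficient algorithm. As in \cite{FB}, we do not analyze the optimizer, and the error bound concerns $\Psi\circ\phi$; it says nothing about the encoder on unseen snapshots. The constants are not explicit, and the bound on the number of snapshots grows exponentially with $p$.

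Finally, in the general case the snapshots must be more accurate than any fixed power of the target error. We do not know whether some estimator attains \eqref{eq:sharp} for every admissible map.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:thin}
\emph{(a)} For every subanalytic family of subsets of a bounded box, there is $C$ such that each member containing no cube of side $t$ has measure at most $Ct$.

\emph{(b)} If $u$ is admissible, then $\|u_\mu-u_{\mu'}\|_{L^1}\le C|\mu-\mu'|^c$.
\end{lemma}

\begin{proof}
(a) Let $A_0\subset\R^k$ be such a member, and put $A_l=\{\zeta:\zeta+[0,t]e_l\subset A_{l-1}\}$ for $l=1,\dots,k$. By (F1), each line parallel to $e_l$ meets $A_{l-1}$ in a bounded number of intervals, uniformly in $A_0$ and $t$. Hence $|A_{l-1}\setminus A_l|\le Ct$. By assumption, $A_k$ is empty.

(b) We may assume that $n=1$. Let $A_{\mu,\mu'}\subset\Omega\times[-1,1]$ be the region between the graphs of $u_\mu$ and $u_{\mu'}$. Let $r(t)$ be the supremum of the sides of cubes contained in some $A_{\mu,\mu'}$ with $|\mu-\mu'|\le t$, or zero if there are none. This function is subanalytic, and it tends to zero with $t$ by uniform continuity in $L^1$. By (F1), $r(t)\le Ct^c$. Now apply (a).
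\end{proof}

The next lemma is a classical form of propagation of smallness.

\begin{lemma}\label{lem:prop}
Let $O\subset\mathbb C$ be a domain, $I\subset O$ a compact segment and $X\subset O$ a compact set. There are $C,\theta>0$ with the following property. If $G$ is holomorphic on $O$ with values in a Hilbert space, $\|G\|\le1$ on $O$, and $\|G\|\le\epsilon\le1$ on half of $I$ in length, then $\|G\|\le C\epsilon^\theta$ on $X$.
\end{lemma}

\begin{proof}
By pairing with unit vectors, we may assume that $G$ is scalar. Divide $I$ into equal segments, so short that the discs having them as diameters stay in $O$ when enlarged by the factor $100$. On half of one of these segments, $|G|\le\epsilon$. On the corresponding disc, the Taylor polynomial of degree less than $r$ has error at most $2\cdot100^{-r}$.

Apply (F5) to the real and imaginary parts of this polynomial on the segment, and then Bernstein's growth inequality. This gives $|G|\le C\,8^r3^r(\epsilon+100^{-r})$ on the disc. Choose $r$ so that $100^{-r}$ is comparable to $\epsilon$. The three circles theorem, applied along finite chains of discs, extends the resulting power bound to $X$.
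\end{proof}

\begin{lemma}\label{lem:model}
Let $S$ be a compact subanalytic subset of a box $B\subset\R^k$, with boundary $\Sigma$. For each integer $r\ge2$ there are polynomials $P_1,\dots,P_s$ with $\max_B|P_j|=1$, and a set $\mathcal S\subset\{\pm1\}^s$, with the following properties. The number $s$, the degrees and the cardinality of $\mathcal S$ are at most $Cr^a$, where $C=C(S)$ and $a=a(k)$. If $\zeta\in B$, $\dist(\zeta,\Sigma)>e^{-r}$ and no $P_j$ vanishes at $\zeta$, then
\[
\zeta\in S\iff(\operatorname{sign}P_j(\zeta))_{j}\in\mathcal S.
\]
\end{lemma}

\begin{proof}
By (F2), write $S=\bigcup_l\pi_l([-1,1]^k)$. Let $\tilde\pi_l$ be Taylor polynomials of degree $O(r)$ that are within $e^{-r}/2$ of $\pi_l$. Let $S_r$ be the set of points within $e^{-r}/2$ of $\bigcup_l\tilde\pi_l([-1,1]^k)$. Then $S\subset S_r$, and every point of $S_r\setminus S$ is within $e^{-r}$ of $S$, hence of $\Sigma$. Apply (F4) to $S_r$, discard zero polynomials and normalize the others.
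\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}

Let $L_\nu$, $\nu\in\mathbb N_0^p$, be the Legendre polynomials, orthonormal for $\varrho$. They satisfy $\|L_\nu\|_\infty\le2^{|\nu|_1}$. Let $\xi_\nu$ be independent standard Gaussian variables, and put
\[
u(\mu,x)=2^{-p-1}\sum_\nu\xi_\nu4^{-|\nu|_1}L_\nu(\mu).
\]
Almost surely, $u$ is analytic near $Z$. Since $\E\|u\|_\infty\le1/2$, we have $\|u\|_\infty\le1$ with probability at least $1/2$.

Condition on $\mu_1,\dots,\mu_N$, and let $r=\lfloor N^{1/p}\rfloor$. Since $(r+1)^p>N$, there is a unit vector $b$ supported on $\{0,\dots,r\}^p$ such that $P=2^{-p-1}\sum_\nu b_\nu4^{-|\nu|_1}L_\nu$ vanishes at every $\mu_i$. Pairing $P$ with the $L_\nu$ for which $|b_\nu|$ is largest gives
\[
\|P\|_1\ge2^{-p-1}(r+1)^{-p/2}8^{-pr}.
\]
The standard Gaussian variable $\gamma=\sum_\nu b_\nu\xi_\nu$ is independent of $u-\gamma P$, and the latter determines the snapshots. Given $u-\gamma P$, the values of $\gamma$ for which $\|\hat u_N-u\|_1\le t$ lie in an interval of length at most $2t/\|P\|_1$.

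For $t=\exp(-C_pN^{1/p})$ with $C_p$ large, this event therefore has probability at most $\exp(-N^{1/p})$. By the Borel--Cantelli lemma, almost surely it occurs for only finitely many $N$. Fubini's theorem now provides a fixed $u$ with the required properties.\qed

\begin{thebibliography}{99}\small

\bibitem{ABDM} B. Adcock, S. Brugiapaglia, N. Dexter, and S. Moraga, Deep neural networks are effective at learning high-dimensional Hilbert-valued functions from limited data, \emph{Proc. Mach. Learn. Res.}, \textbf{145} (2022), pp.~1--36.

\bibitem{AD} B. Adcock and N. Dexter, The gap between theory and practice in function approximation with deep neural networks, \emph{SIAM J. Math. Data Sci.}, \textbf{3} (2021), pp.~624--655.

\bibitem{ADM} B. Adcock, N. Dexter, and S. Moraga, Optimal deep learning of holomorphic operators between Banach spaces, \emph{Adv. Neural Inf. Process. Syst.}, \textbf{37} (2024).

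\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.

\bibitem{BSY} D. Batenkov, N. Sarig, and Y. Yomdin, An ``algebraic'' reconstruction of piecewise-smooth functions from integral measurements, arXiv:0901.4659 (2009).

\bibitem{BRS} R. Beigel, N. Reingold, and D. Spielman, PP is closed under intersection, \emph{J. Comput. System Sci.}, \textbf{50} (1995), pp.~191--202.

\bibitem{BI} G.M. Benedek and A. Itai, Nonuniform learnability, \emph{J. Comput. System Sci.}, \textbf{48} (1994), pp.~311--323.

\bibitem{BM} E. Bierstone and P.D. Milman, Semianalytic and subanalytic sets, \emph{Publ. Math. IH\'ES}, \textbf{67} (1988), pp.~5--42.

\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth, Learnability and the Vapnik--Chervonenkis dimension, \emph{J. ACM}, \textbf{36} (1989), pp.~929--965.

\bibitem{BP} E. Bombieri and J. Pila, The number of integral points on arcs and ovals, \emph{Duke Math. J.}, \textbf{59} (1989), pp.~337--357.

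\bibitem{BG} Yu.A. Brudnyi and M.I. Ganzburg, On an extremal problem for polynomials in $n$ variables, \emph{Math. USSR-Izv.}, \textbf{7} (1973), pp.~345--356.

\bibitem{CM} R. Cluckers and D.J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, \emph{Duke Math. J.}, \textbf{156} (2011), pp.~311--348.

\bibitem{CLR} G. Comte, J.-M. Lion, and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, \emph{Illinois J. Math.}, \textbf{44} (2000), pp.~884--888.

\bibitem{DL} L.M. Delves and J.N. Lyness, A numerical method for locating the zeros of an analytic function, \emph{Math. Comp.}, \textbf{21} (1967), pp.~543--560.

\bibitem{DRM} T. De Ryck and S. Mishra, Error analysis for deep neural network approximations of parametric hyperbolic conservation laws, arXiv:2207.07362 (2022).

\bibitem{DRY} S. Dhar, D. Rim, and X. Yuan, Multi-layer displacement: interpolating moving fronts from few snapshots with low-rank neural representations, arXiv:2611.38521 (2026).

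\bibitem{vdDM} L. van den Dries and C. Miller, Geometric categories and o-minimal structures, \emph{Duke Math. J.}, \textbf{84} (1996), pp.~497--540.

\bibitem{Evans} L.C. Evans, \emph{Partial Differential Equations}, 2nd ed., American Mathematical Society, 2010.

\bibitem{FB} N.R. Franco and S. Brugiapaglia, A practical existence theorem for reduced order models based on convolutional autoencoders, arXiv:2402.00435 (2024).

\bibitem{FDM} S. Fresca, L. Dede', and A. Manzoni, A comprehensive deep learning-based approach to reduced order modeling of nonlinear time-dependent parametrized PDEs, \emph{J. Sci. Comput.}, \textbf{87} (2021).

\bibitem{GBRSS} A. Gretton, K.M. Borgwardt, M.J. Rasch, B. Sch\"olkopf, and A. Smola, A kernel two-sample test, \emph{J. Mach. Learn. Res.}, \textbf{13} (2012), pp.~723--773.

\bibitem{HKL} D. Henrion, M. Korda, and J.B. Lasserre, Polynomial argmin for recovery and approximation of multivariate discontinuous functions, arXiv:2302.06945 (2023).

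\bibitem{HPU} J.S. Hesthaven, B. Peherstorfer, and B. Unger, Nonlinear model reduction for transport-dominated problems, arXiv:2602.01397 (2026).

\bibitem{KP} C. Kinn and P. Petersen, Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks, arXiv:2607.01266 (2026).

\bibitem{Kuz} N.N. Kuznetsov, Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation, \emph{USSR Comput. Math. Math. Phys.}, \textbf{16} (1976), pp.~105--119.

\bibitem{LC} K. Lee and K.T. Carlberg, Model reduction of dynamical systems on nonlinear manifolds using deep convolutional autoencoders, \emph{J. Comput. Phys.}, \textbf{404} (2020), 108973.

\bibitem{LDLL} H. Liu, B. Dahal, R. Lai, and W. Liao, Generalization error guaranteed auto-encoder-based nonlinear model reduction for operator learning, arXiv:2401.10490 (2024).

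\bibitem{Coord} R. Liu et al., An intriguing failing of convolutional neural networks and the CoordConv solution, \emph{Adv. Neural Inf. Process. Syst.}, \textbf{31} (2018).

\bibitem{MPWHL} S. Marx, E. Pauwels, T. Weisser, D. Henrion, and J.B. Lasserre, Semi-algebraic approximation using Christoffel--Darboux kernel, arXiv:1904.01833 (2019).

\bibitem{New} D.J. Newman, Rational approximation to $|x|$, \emph{Michigan Math. J.}, \textbf{11} (1964), pp.~11--14.

\bibitem{RW} D. Rim and G. Welper, A low rank neural representation of entropy solutions, arXiv:2406.05694 (2024).

\bibitem{W} G. Welper, $h$ and $hp$-adaptive interpolation by transformed snapshots for parametric and stochastic hyperbolic PDEs, arXiv:1710.11481 (2017).

\bibitem{Yar} D. Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks}, \textbf{94} (2017), pp.~103--114.

\end{thebibliography}
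\end{document}
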